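# Exact Asymptotics for Sparse Sliced Inverse Regression and Best Subset Selection with Concentrated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators that search over all projections using at most $l$ of $p$ covariates, when $l\to\infty$, $l/p\to0$ and the sample size $n$ is proportional to $l\log(p/l)$. The covariates must have a well-conditioned covariance matrix and satisfy a convex concentration inequality. They may be dependent, discrete or otherwise non-Gaussian, and no regression model is assumed. Along any sequence on which the population distributions converge, we determine all limiting pairs of training and test distributions of such projections. Each projection splits into a core, which cannot overfit, and a remainder. On new data the remainder is independent Gaussian noise. On the training data it has a relative entropy budget of $\log(p/l)/n$ per covariate, and a reweighted random projection algorithm can spend all of it. We deduce exact limits for sparse empirical risk minimization with continuous coercive losses of quadratic growth, convex or not. For best subset selection and the leading sparse sliced inverse regression direction, the training and test performance are explicit. For a flat signal and identity covariance they exhibit an all-or-nothing transition.

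## 1 Introduction

Sufficient dimension reduction replaces a covariate vector $X\in\mathbb R^p$ by a few linear combinations $B^\top X$ that retain its information about a response $Y$. Sliced inverse regression (SIR; Li, 1991) obtains them from a generalized eigenvalue problem. When $p$ exceeds $n$, one requires $B$ to have at most $l$ nonzero rows. The resulting *natural sparse SIR estimator* is minimax rate optimal (Tan, Shi and Yu, 2020). Zhang, Wu and Chen (2023), following Gataric, Wang and Samworth (2020), replace its exhaustive search by eigenvalue problems on random subsets of covariates and a reweighting step.

Such guarantees have unspecified constants and are informative when $l\log(p/l)/n$ is small. In practice it need not be. The gene expression study of Zhang, Wu and Chen has $n=90$, $p=47292$ and $l=13$, so the ratio is $1.18$. Real and accidental associations then have comparable strength, and a rate does not say which of them the search will prefer.

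This paper answers that question when $l\to\infty$, $l/p\to0$ and the ratio has a positive finite limit. We assume that the covariates are standardized, well conditioned and concentrated, as specified in Section 3.1. We assume no index model, linearity condition, incoherence condition or sparsity of the truth.

For a set $S$ of at most $l$ covariates, put
$$a(S)=(l-|S|)\log(p/l)/n .$$
Let $\sigma^2(S)$ be the population least squares error on $S$. If $Y^2$ is uniformly integrable, best subset selection has
$$\text{training error}=\min_{|S|\le l}\sigma^2(S)e^{-2a(S)}+o_P(1),\qquad \frac{\text{training error}+\text{test error}}2=\sigma^2(\hat S)+o_P(1),$$
where $\hat S$ asymptotically attains the minimum. The leading sparse SIR eigenvalue satisfies parallel formulas, with a geometric mean in place of the arithmetic one.

Both results follow from a description of all sparse projections at once (Theorem 2). The main difficulty is that, for dependent non-Gaussian covariates, many sparse projections are non-Gaussian or related to $Y$. We show that this behavior is always confined to a subset of the support drawn from a fixed family of size $e^{o(n)}$ (Theorem 1).

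**Related literature.** Exact asymptotics with $n\asymp p$ are available for convex estimators (Thrampoulidis, Abbasi and Hassibi, 2018; Celentano, Montanari and Wei, 2023). Montanari and Saeed (2022) prove universality when the relevant projections are assumed to be asymptotically Gaussian. The projections here need not be.

In our regime, Scarlett and Cevher (2017), Reeves, Xu and Zadik (2019) and Gamarnik and Zadik (2022) obtain sharp thresholds for specified models with independent covariates. The last two papers treat Gaussian designs and binary coefficients. Gamarnik and Zadik's analysis of the least squares value at a given overlap with the truth is the closest precursor of our formulas.

For covariates independent of the response, Fan, Shao and Zhou (2018) approximate the maximum spurious correlation when $l\log(pn)=o(n^{1/7})$. Bickel, Kur and Nadler (2018) show that sufficiently sparse projections of Gaussian data look Gaussian. Dense projections of Gaussian data are studied through stochastic control by Montanari and Zhou (2024) and Huang, Sellke and Sun (2026). The factor $e^{-2a}$ is the Gaussian distortion-rate function. It governs Gaussian codebooks for general sources (Lapidoth, 1997) and is attained by greedy sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014).

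Our algorithm discretizes the drift of Föllmer (1985); see also Lehec (2013). Selecting diffusion increments from a codebook by inner products appears in Ohayon et al. (2025). Theorem 1 complements the results of Diaconis and Freedman (1984) and Hall and Li (1993) on typical projections. Its proof borrows Maurey's sampling argument, the notion of gradient complexity (Chatterjee and Dembo, 2016), and the idea of containers (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).

**Notation.** For a matrix $B$ with $p$ rows, $\operatorname{supp}(B)$ is its set of nonzero rows and $\|B\|_0=|\operatorname{supp}(B)|$. The matrix $B_S$ has the rows outside $S$ set to zero. Unmarked norms are Euclidean or Frobenius. We write $\mu f=\int f\,d\mu$, $\gamma_k=\mathcal N(0,I_k)$, $\mathrm{KL}$ for relative entropy, and $d_{\rm BL}$ for the bounded Lipschitz metric. Convergence of laws is weak convergence. Throughout, $L=\log(p/l)$.

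**Organization of the paper.** Section 2 defines the estimators and the algorithm. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Method

### 2.1 Sparse SIR revisited

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, whose law may change with $n$. Let $\mathbb X$ be the $n\times p$ data matrix and $\Sigma=\operatorname{Cov}(X)$. The dimensions $q$ and $d$ are fixed. A matrix $B\in\mathbb R^{p\times d}$ has a *test law* and a *training law*,
$$P_B=\operatorname{law}(Y,B^\top X),\qquad \hat P_B=\frac1n\sum_{i=1}^n\delta_{(Y_i,B^\top X_i)} .$$
If $B$ is random, $P_B$ refers to a new observation with $B$ held fixed. We write $P_{B,B'}$ and $\hat P_{B,B'}$ for the laws of two projections jointly with $Y$. One may append true indices to $Y$ to track estimation error.

For SIR, $Y\in\{1,\dots,H\}$ is the sliced response and $\Sigma_E=\operatorname{Cov}\{\mathbb E(X\mid Y)\}$. With hats denoting sample versions, the natural estimator of the leading direction attains
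$$\hat\lambda=\max\{b^\top\hat\Sigma_Eb:\ b^\top\hat\Sigma b=1,\ \|b\|_0\le l\}.\tag{2.1}$$
Sparse empirical risk minimization with loss $\rho$ solves
$$\hat{\mathcal E}=\inf_{\|B\|_0\le l}\hat P_B\,\rho .\tag{2.2}$$
Best subset selection is the case $\rho(y,w)=(y-w)^2$. Both problems optimize a functional of $\hat P_B$ and are judged by a functional of $P_B$. We therefore describe the set of all pairs $(P_B,\hat P_B)$.

### 2.2 A reweighted random projection algorithm

The following algorithm adds covariates to a given matrix so as to move its training law toward a target.

> **Algorithm 1.**
>
> **Input:** the data, $B_1\in\mathbb R^{p\times d}$, bounded continuous functions $v_1,\dots,v_K$, and $O\in\mathbb R^{K\times d}$.
>
> Put $M=\lceil lL\rceil$ and $\omega_i=(Y_i,B_1^\top X_i)$. For $k=1,\dots,K$:
>
> 1. Form the observation weights $\mathbf v_k=\big(v_k(\omega_i,b_1^\top X_i,\dots,b_{k-1}^\top X_i)\big)_{i\le n}$.
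> 2. Let $T_k$ index the $M$ largest entries of $\mathbb X^\top\mathbf v_k$.
> 3. Draw a uniform subset $S_k\subset T_k$ of size $m_k=\lceil\sqrt l\rceil+\lceil\|\mathbf v_k\|^2/(2L)\rceil$, and set $b_k=m_k^{-1/2}\mathbf 1_{S_k}$.
>
> **Output:** $B=B_1+(b_1,\dots,b_K)O$.

In our regime $m_k=O(l)=o(M)$, so Step 3 is defined for large $n$. The cost is $O(Knp)$ arithmetic operations and $Kn$ function evaluations.

## 3 Theoretical analysis

### 3.1 Assumptions

Let $\kappa$ be a fixed constant.

**(A1)** $l\to\infty$, $L\to\infty$ and $lL/n\to\alpha\in(0,\infty)$.

**(A2)** $\mathbb EX=0$, $\Sigma$ has unit diagonal, and $\lambda_{\min}(\Sigma)\ge1/\kappa$.

**(A3)** For every convex 1-Lipschitz $F:\mathbb R^{n\times p}\to\mathbb R$ and every $t>0$,
$$\mathbb P\{|F(\mathbb X)-\mathbb EF(\mathbb X)|\ge t\}\le2e^{-t^2/\kappa}.$$

Assumption (A3) holds under a log-Sobolev inequality with bounded constant. This covers Gaussian vectors with bounded $\|\Sigma\|_{\rm op}$, their Lipschitz images, and strongly log-concave vectors. By Talagrand's inequality, it also holds for $X=A\xi$ with $\|A\|_{\rm op}$ bounded and $\xi$ having independent, uniformly bounded coordinates. See Ledoux (2001) for both facts.

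The population is summarized by
$$\mathcal S_n=\{(\tau,P_B):\ 0\le\tau\le1,\ B\in\mathbb R^{p\times d},\ \|B\|_0\le\tau l\}.$$

**(A4)** The law of $Y$ converges, and $\mathcal S_n$ converges to a set $\mathcal S$. That is, each point of $\mathcal S$ is a limit of points of $\mathcal S_n$, and each subsequential limit of such points lies in $\mathcal S$.

This assumption only names the limit. Every sequence of subsets of a separable metric space has a subsequence converging in this sense (Kuratowski, 1966, §29). So if the laws of $Y$ are tight, every subsequence has a further subsequence satisfying (A4).

### 3.2 The structure of a sparse projection

**Theorem 1.** *Assume (A1)–(A3) and that the laws of $Y$ are tight. Fix $R<\infty$. There are deterministic families $\mathcal C_n$ of subsets of $\{1,\dots,p\}$ with $\log|\mathcal C_n|=o(n)$, and numbers $\varepsilon_n\to0$, with the following property. For every $B$ with $\|B\|_0\le l$ and $\|B\|\le R$, some $S\in\mathcal C_n$ satisfies $S\subset\operatorname{supp}(B)$ and*
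$$d_{\rm BL}\Big(P_{B_S,B_{S^c}},\ P_{B_S}\otimes\mathcal N(0,B_{S^c}^\top\Sigma B_{S^c})\Big)\le\varepsilon_n .$$

We call $S$ a *core* of $B$. There are $e^{(\alpha+o(1))n}$ supports but only $e^{o(n)}$ cores, too few to permit overfitting.

### 3.3 Attainable training and test laws

Choose $(\tau,P)\in\mathcal S$ and a positive semidefinite $d\times d$ matrix $\Gamma$. Choose a law $\nu$ of $(Y,U,W)$ whose $(Y,U)$-marginal is $P$ and which satisfies
$$\mathrm{KL}\big(\nu\,\|\,P\otimes\mathcal N(0,\Gamma)\big)\le\alpha(1-\tau).\tag{3.1}$$
Let $\mu_0$ be the law of $(Y,U+W)$ under $P\otimes\mathcal N(0,\Gamma)$, and let $\mu$ be its law under $\nu$. Denote by $\mathcal L$ the set of all pairs $(\mu_0,\mu)$ obtained in this way.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) For every $R<\infty$,*
$$\sup_{\|B\|_0\le l,\ \|B\|\le R}\ \inf_{(\mu_0,\mu)\in\mathcal L}\{d_{\rm BL}(P_B,\mu_0)+d_{\rm BL}(\hat P_B,\mu)\}=o_P(1).$$

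*(ii) Let $(\mu_0,\mu)\in\mathcal L$ and $\varepsilon>0$. Algorithm 1 has inputs $K,v_k,O$ not depending on $n$, and deterministic starting matrices, such that with probability tending to one its output satisfies $\|B\|_0\le l$ and*
$$d_{\rm BL}(P_B,\mu_0)+d_{\rm BL}(\hat P_B,\mu)+\Big|\tfrac1n\|\mathbb XB\|^2-\int\|w\|^2\mu(dy,dw)\Big|\le\varepsilon .$$

Thus $\mathcal L$ is exactly the limiting set. The design enters only through $\mathcal S$. The mechanism of overfitting is Gaussian for every design satisfying (A2) and (A3).

### 3.4 General losses

**Theorem 3.** *Assume (A1)–(A4), with $\|Y\|^2$ uniformly integrable. Let $\rho$ be continuous, with $0\le\rho(y,w)\le C(1+\|y\|^2+\|w\|^2)$ and $\rho(y,w)\to\infty$ as $\|w\|\to\infty$, locally uniformly in $y$. Then $\hat{\mathcal E}$ converges in probability to*
$$\mathcal E^*=\min_{(\mu_0,\mu)\in\mathcal L}\mu\rho=\min_{(\tau,P)\in\mathcal S,\ \Gamma\succeq0}\ \sup_{t>0}\Big\{-t\,\mathbb E_P\log\mathbb E_G\,e^{-\rho(Y,U+\Gamma^{1/2}G)/t}-t\alpha(1-\tau)\Big\},$$
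*where $G\sim\gamma_d$. If $\hat B$ solves (2.2) up to $o_P(1)$, the distance from $(P_{\hat B},\hat P_{\hat B})$ to the set of minimizing pairs in $\mathcal L$ is $o_P(1)$.*

### 3.5 Best subset selection and sparse SIR

Let $\sigma^2(S)=\min_b\mathbb E(Y-b_S^\top X)^2$. Let $\lambda(S)$ be the largest generalized eigenvalue of the $S\times S$ submatrices of $(\Sigma_E,\Sigma)$, with $\lambda(\emptyset)=0$. This is the population version of the score that Zhang, Wu and Chen assign to a projection when $d=1$.

**Theorem 4.** *Assume (A1)–(A3).*

*(i) Let $Y$ be real with $Y^2$ uniformly integrable. Put $\mathcal E_n=\min_{|S|\le l}\sigma^2(S)e^{-2a(S)}$. The best subset estimator $\hat b$ satisfies*
$$\hat{\mathcal E}=\mathcal E_n+o_P(1),\qquad \int(y-w)^2dP_{\hat b}=2\sigma^2(\hat S)-\mathcal E_n+o_P(1),$$
*for some random sets $\hat S$ attaining the minimum up to $o_P(1)$.*

*(ii) Let $Y$ take a fixed number $H\ge2$ of values, with probabilities bounded away from zero. Put*
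$$\lambda_n=\max_{|S|\le l}\big[1-\{1-\lambda(S)\}e^{-2a(S)}\big].$$
*A solution $\hat b$ of (2.1) satisfies*
$$\hat\lambda=\lambda_n+o_P(1),\qquad \frac{\hat b^\top\Sigma_E\hat b}{\hat b^\top\Sigma\hat b}=\frac{\lambda(\hat S)^2}{\lambda_n}+o_P(1),$$
*for some random sets $\hat S$ attaining the maximum up to $o_P(1)$.*

**Corollary 1.** *In Theorem 4(ii), suppose that $\Sigma=I_p$ and $\Sigma_E=\lambda\beta\beta^\top$ with $\lambda\in(0,1)$ fixed. Suppose that $\beta$ has $s$ nonzero entries, each $\pm s^{-1/2}$, and that $s/l\to\varsigma\in(0,1]$. Then, in probability,*
$$\frac{(\hat b^\top\beta)^2}{\|\hat b\|^2}\longrightarrow\begin{cases}\dfrac{\lambda}{1-(1-\lambda)e^{-2\alpha(1-\varsigma)}},&2\alpha\varsigma<\log\frac1{1-\lambda},\\[2mm] 0,&2\alpha\varsigma>\log\frac1{1-\lambda}.\end{cases}$$

With $l=s$, the estimator therefore changes from asymptotically orthogonal to consistent at
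$$n=\frac{2s\log(p/s)}{\log\{1/(1-\lambda)\}}.$$
Over-selection by a constant factor lowers the accuracy but does not move the threshold.

## 4 Discussion

Taking $S=\emptyset$ gives $\lambda_n\ge1-e^{-2lL/n}$, whatever the relation between $X$ and $Y$. At the dimensions of the gene expression study this bound is about $0.91$, which argues against reading an in-sample fit as evidence of signal there. The calculation is only indicative. Our results give no rate of convergence, and we have not checked the assumptions for those data.

Assumption (A3) excludes strong common factors, including the equicorrelated design simulated by Zhang, Wu and Chen. Assumption (A1) excludes $l\asymp p$. Finally, Algorithm 1 takes the core as input, and we do not claim that an optimal core can be found efficiently.

## 5 Appendix

Constants $C$ do not depend on $n$. By (A1), $l\log L=o(n)$, $L=o(n)$ and $n=o(p)$. We first record some standard facts.

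Applying (A3) to linear functions gives, for unit vectors $u$,
$$\mathbb P(|u^\top X|\ge t)\le2e^{-t^2/\kappa},\qquad\|\Sigma\|_{\rm op}\le2\kappa.\tag{5.1}$$
With (A2) and the Paley–Zygmund inequality, this shows that $\|B_n\|$ is bounded whenever $P_{B_n}$ converges.

Adamczak (2015) proved that a centered vector with the convex concentration property (A3) satisfies
$$\mathbb P\{|X^\top AX-\operatorname{tr}(A\Sigma)|\ge t\}\le2\exp\Big\{-c\min\Big(\frac{t^2}{\kappa^2\|A\|^2},\frac t{\kappa\|A\|_{\rm op}}\Big)\Big\}$$
for every matrix $A$, with $c$ universal. Hence
$$\operatorname{Var}(X^\top AX)\le C\|A\|^2.\tag{5.2}$$

Apply (A3) to $v^\top\mathbb Xb$, and take a union bound over supports and $1/4$-nets. With probability tending to one,
$$\sup_{\|b\|_0\le k,\ \|b\|\le1}\|\mathbb Xb\|\le C\sqrt{n+k\log(ep/k)}\qquad\text{for }k\in\{l,M,p\}.\tag{5.3}$$
Supports are counted by
$$\sum_{S\subset\{1,\dots,p\}}e^{-|S|L}=(1+l/p)^p\le e^l.\tag{5.4}$$

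On each Euclidean space, fix a countable class $\mathcal H$ of bounded Lipschitz functions such that every bounded continuous function is a bounded pointwise limit of members of $\mathcal H$. The Donsker–Varadhan formula gives
$$\mathrm{KL}(\nu\|Q)=\sup_{f\in\mathcal H}(\nu f-\log Qe^f).\tag{5.5}$$

We also use the following *Laplace criterion*. Take two tight sequences of laws of $(y,x)$, with $x$ uniformly sub-Gaussian. Suppose their integrals of $g(y)e^{\theta^\top x}$ differ by $o(1)$ for each $g\in\mathcal H$ and rational $\theta$. Then their $d_{\rm BL}$ distance tends to zero, because limits along a common subsequence have the same transforms. The version in probability follows by passing to almost surely convergent subsequences.

### 5.1 Proof of Theorem 1

For a bounded function $g$, define
$$\Phi_g(b)=\mathbb E\big[g(Y)\exp(b^\top X-b^\top\Sigma b/2)\big].$$
We need two lemmas. All lemmas are proved in Section 5.5.

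**Lemma 1.** *For $\|b\|\le r$ and unit vectors $u,u'$, the Euclidean or Frobenius norms of $\nabla\Phi_g$, $\nabla^2\Phi_g$, $\partial_u\nabla^2\Phi_g$ and $\partial_u\partial_{u'}\nabla^2\Phi_g$ at $b$ are at most $C(r,\kappa,\|g\|_\infty)$.*

**Lemma 2.** *For fixed $g$, $r$ and $\varepsilon>0$, the set $\{\nabla\Phi_g(b):\|b\|_0\le l,\ \|b\|\le r\}$ has a Euclidean $\varepsilon$-cover of size $e^{o(n)}$.*

Fix $\varepsilon\in(0,1)$ and a finite list of triples $(g,\theta,\theta')\in\mathcal H\times\mathbb Q^d\times\mathbb Q^d$. Fix a finite $\varepsilon$-net of $[0,1]$. In this proof $C$ may depend on the list and on $R$, but not on $\varepsilon$. Constants in $O(\cdot)$ may depend on $\varepsilon$.

*Constructing the core.* Given $B$, we define increasing sets $J_0=\emptyset,J_1,\dots$. At stage $i$, for each triple, put $b=B_{J_i}\theta$ and $b'=B_{J_i^c}\theta'$. The vectors $b+tb'$, $0\le t\le1$, are $l$-sparse and lie in a ball of fixed radius $r$. Choose the following *probes*:

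- for each $t$ in the net, a member of the cover in Lemma 2 within $\varepsilon$ of $\nabla\Phi_g(b+tb')$;
- the vector $\Sigma\tilde b$, where $\tilde b$ is within $\varepsilon$ of $b$ and belongs to a fixed $\varepsilon$-net of the radius-$r$ ball of $\mathbb R^{J_i}$.

All probes have norm at most $C$. Form $J_{i+1}$ by adding to $J_i$ every coordinate at which some probe exceeds $\varepsilon/\sqrt l$ in absolute value. Then $|J_{i+1}|\le|J_i|+O(l)$.

The sets $J_{i+1}\setminus J_i$ are disjoint, so some $i<\lceil\varepsilon^{-2}\rceil$ has $\|B_{J_{i+1}\setminus J_i}\|\le R\varepsilon$. At this stage take $S=J_i\cap\operatorname{supp}(B)$. Every probe $\zeta$ of this stage satisfies
$$|\zeta^\top b'|\le C\|B_{J_{i+1}\setminus J_i}\|+\varepsilon l^{-1/2}\|b'\|_1\le C\varepsilon.$$
The gradient is Lipschitz by Lemma 1. Integrating it along the segment from $b$ to $b+b'$, and using the last probe, gives
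$$|\Phi_g(b+b')-\Phi_g(b)|\le C\varepsilon,\qquad|b^\top\Sigma b'|\le C\varepsilon.$$
By the definition of $\Phi_g$, for every triple in the list,
$$\Big|\mathbb E\big[g(Y)e^{(b+b')^\top X}\big]-\mathbb E\big[g(Y)e^{b^\top X}\big]\,e^{b'^\top\Sigma b'/2}\Big|\le C\varepsilon.\tag{5.6}$$

*Counting the cores.* There are boundedly many stages, and $|J_i|=O(l)$ at each. Given $J_i$, there are boundedly many probes, and each has $e^{o(n)}$ possible values as $B$ varies. So only $e^{o(n)}$ sets $J_i$ occur. Each has $e^{O(l)}$ subsets, and hence only $e^{o(n)}$ cores occur.

Enumerate all triples. For each $j$, use the first $j$ triples and choose $\varepsilon$ so that the bound in (5.6) is at most $1/j$. Let $j=j_n\to\infty$ slowly enough that the number of cores remains $e^{o(n)}$. The Laplace criterion, applied along an arbitrary sequence of matrices $B$, gives the uniform conclusion. $\square$

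### 5.2 Proof of Theorem 2

**Lemma 3.** *Let $\mathcal B_n$ be a finite deterministic family of matrices, with weights satisfying $\sum_{B\in\mathcal B_n}e^{-c(B)}\le e^{o(n)}$. For each measurable real function $f$, uniformly over $B\in\mathcal B_n$,*
$$\hat P_Bf\le\log P_Be^f+c(B)/n+o_P(1).$$

**Lemma 4.** *Fix $C_0$ and $\eta\in(0,1)$. With probability tending to one, for every unit $v\in\mathbb R^n$ with $\|v\|_\infty\le C_0/\sqrt n$, more than $M$ entries of $\mathbb X^\top v$ exceed $\sqrt{2(1-\eta)L}$.*

**Lemma 5.** *Let $\nu$ be a law of $(\omega,W)$ with first marginal $P$ and $I=\mathrm{KL}(\nu\|P\otimes\mathcal N(0,\Gamma))<\infty$. For every $\varepsilon>0$ there are bounded continuous $v_1,\dots,v_K$ and a matrix $O$ with $O^\top O=\Gamma$ such that the following holds. Let $(\omega,G)\sim P\otimes\gamma_K$, and let $\pi$ be the law of $(\omega,z)$, where*
$$z_k=v_k(\omega,z_1,\dots,z_{k-1})+G_k .$$
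*Then $\frac12\sum_k\pi v_k^2\le I+\varepsilon$. The law of $(\omega,O^\top z)$ is within $\varepsilon$ of $\nu$, both in $d_{\rm BL}$ and in the second moment of the last component.*

**Proof of (i).** On each set of at most $l$ rows, fix a $1/L$-net of the matrices of norm at most $R$. It has at most $(1+2RL)^{ld}=e^{o(n)}$ elements.

Apply Lemma 3 first to net matrices on cores, with $c=0$. Apply it next to pairs formed by such a matrix and a net matrix on any set $S'$ of size at most $l$, with $c=|S'|L$. The second application is justified by (5.4). By (5.1) and (5.3), moving to a net point changes the integrals of a bounded Lipschitz function by $O(1/L)$. Thus, for each $f\in\mathcal H$, uniformly over $B$ and its core $S$,
$$\begin{aligned}\hat P_{B_S}f&\le\log P_{B_S}e^f+o_P(1),\\ \hat P_{B_S,B_{S^c}}f&\le\log P_{B_S,B_{S^c}}e^f+a(S)+o_P(1).\end{aligned}\tag{5.7}$$

Every subsequence has a further subsequence along which, almost surely:

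- the errors in (5.7) vanish for all $f\in\mathcal H$ and all integers $R$;
- (5.3) holds eventually;
- the empirical law of $Y$ converges.

Fix such an outcome and any bounded sequence of $l$-sparse matrices $B$. The empirical second moments of their projections are bounded by (5.3). After another extraction,
$$|S|/l\to\tau,\quad P_{B_S}\to P,\quad B_{S^c}^\top\Sigma B_{S^c}\to\Gamma,\quad\hat P_{B_S,B_{S^c}}\to\nu .$$
By (A4), $(\tau,P)\in\mathcal S$. By Theorem 1, $P_{B_S,B_{S^c}}\to P\otimes\mathcal N(0,\Gamma)$. Passing to the limit in (5.7) and using (5.5), the first line shows that $\nu$ has marginal $P$, and the second gives (3.1).

We have shown that, almost surely along the chosen subsequence:

**(★)** For every bounded sequence of $l$-sparse matrices, the pairs $(P_B,\hat P_B)$ are relatively compact, all their limit points lie in $\mathcal L$, and $\|\mathbb XB\|^2/n$ is bounded.

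This proves (i).

**Proof of (ii).** Suppose first that (3.1) is strict. Choose deterministic $B_1$ with $\|B_1\|_0\le(\tau+o(1))l$ and $P_{B_1}\to P$. Apply Lemma 5 with $\omega=(Y,U)$, accurately enough that
$$\tfrac12\sum_k\pi v_k^2<\alpha(1-\tau).\tag{5.8}$$
Run Algorithm 1. Let $Q_n$ and $\hat Q_n$ be the test and training laws of the matrix $(B_1,b_1,\dots,b_K)$.

*Step 1: the test law.* Fix $g$, $\theta\in\mathbb R^d$ and $\theta'\in\mathbb R^K$. Start from $x=B_1\theta$ and add $\sum_k\theta'_kb_k$, revealing the sampled indices one at a time. The vector $x$ stays in a fixed ball.

Given the data and the past, each new index $j$ is uniform on a set of at least $M/2$ indices. So $\mathbb E|\zeta_j|\le\|\zeta\|\sqrt{2/M}$ for any vector $\zeta$ determined by the past. By Lemma 1, adding an index of $S_k$ changes $\Phi_g(x)$ by at most
$$C\{m_k^{-1/2}|\partial_j\Phi_g(x)|+m_k^{-1}|\partial_j^2\Phi_g(x)|+m_k^{-3/2}\}.$$
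The gradient and the diagonal of the Hessian have bounded Euclidean norms. The conditional expectation of the total absolute change in round $k$ is therefore at most
$$C(\sqrt{m_k/M}+m_k^{-1/2})\le C(L^{-1/2}+l^{-1/4})\to0.$$

The same index changes $x^\top\Sigma x$ by $2\theta_k'm_k^{-1/2}(\Sigma x)_j+\theta_k'^2/m_k$. The total change of this quantity is thus $\|\theta'\|^2+o_P(1)$. By the Laplace criterion,
$$Q_n\to P\otimes\gamma_K\quad\text{in probability}.\tag{5.9}$$

*Step 2: the selected covariates use their whole budget.* Fix $\eta\in(0,1)$. If $\|\mathbf v_k\|\ge\eta\sqrt n$, Lemma 4 gives
$$\mathbf v_k^\top\mathbb Xb_k\ge\sqrt{2(1-\eta)Lm_k}\,\|\mathbf v_k\|\ge\sqrt{1-\eta}\,\|\mathbf v_k\|^2.$$
Otherwise $|\mathbf v_k^\top\mathbb Xb_k|\le C\eta n$ by (5.3). Since $\eta$ is arbitrary, $\mathbf v_k^\top\mathbb Xb_k\ge\|\mathbf v_k\|^2-o_P(n)$.

Put $f(\omega,z)=\sum_k(v_kz_k-v_k^2/2)$, so that $d\pi=e^f\,d(P\otimes\gamma_K)$. Then
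$$\hat Q_nf\ge\frac1{2n}\sum_k\|\mathbf v_k\|^2-o_P(1)=\frac Ln\sum_km_k-o_P(1).\tag{5.10}$$

*Step 3: the training law.* Let $\varphi(y,u,z)$ be continuous with $|\varphi|\le C(1+\|u\|^2+\|z\|^2)$. Apply Lemma 3 to $f+t\varphi$ and to the matrices indexed by all tuples $(S_1,\dots,S_K)$ of nonempty sets, with $c=L\sum_k|S_k|$. By (5.4), the sum of the weights $e^{-c}$ is at most $e^{Kl}$.

Evaluate the bound at the tuple chosen by the algorithm and subtract (5.10). For small fixed $t>0$,
$$t\,\hat Q_n\varphi\le\log Q_ne^{f+t\varphi}+o_P(1)=\log\pi e^{t\varphi}+o_P(1).$$
The equality follows from (5.9) and the uniform integrability given by (5.1). Divide by $t$, let $t\downarrow0$, and repeat with $-\varphi$. This shows that $\hat Q_n\varphi\to\pi\varphi$ in probability.

Taking $\varphi=v_k^2$ gives $(L/n)\sum_km_k\to\frac12\sum_k\pi v_k^2$. By (5.8), the output has at most $l$ nonzero rows with probability tending to one. Its test law tends to $\mu_0$, by (5.9) and $O^\top O=\Gamma$. Its training law and second moment tend to those of $(Y,U+O^\top z)$ under $\pi$. By Lemma 5 these can be made arbitrarily close to those of $\mu$.

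*Step 4: equality in (3.1).* If $\tau<1$, mix $\nu$ with a small multiple of $P\otimes\mathcal N(0,\Gamma)$. By convexity of relative entropy, this makes (3.1) strict.

If $\tau=1$, then $\nu=P\otimes\mathcal N(0,\Gamma)$. Keep the $\lfloor(1-\delta)l\rfloor$ largest rows of $B_1$. The deleted part has squared norm at most $(\delta+1/l)\|B_1\|^2$. A subsequential limit gives $(1-\delta,P_\delta)\in\mathcal S$. As $\delta\to0$, $P_\delta\to P$, with convergence of the second moment of $U$. Now apply the strict case to $P_\delta\otimes\mathcal N(0,\Gamma)$. $\square$

### 5.3 Proof of Theorem 3

Put $\mathcal E^*=\inf_{\mathcal L}\mu\rho$. Theorem 2(ii), the growth bound on $\rho$ and the uniform integrability of $\|Y\|^2$ give $\hat{\mathcal E}\le\mathcal E^*+o_P(1)$. Pass to a subsequence and an outcome on which (★) holds and $\limsup\hat P_{\hat B}\rho\le\mathcal E^*$.

We first note that if $(\mu_0,\mu)$ is a limit point for matrices of norm one, then
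$$w\text{ is not }\mu\text{-almost surely constant}.\tag{5.11}$$
Indeed, if $\Gamma\ne0$, then $U+W$ has no atoms, by (3.1). If $\Gamma=0$, then $\mu=\mu_0$, under which $w$ has mean zero and second moment at least $1/\kappa$.

Suppose that $\|\hat B\|\to\infty$ along a subsequence. Apply (5.11) to $\hat B/\|\hat B\|$. Along a further subsequence, a positive fraction of the observations have bounded $Y_i$ and $\|\hat B^\top X_i\|\ge c\|\hat B\|$. The training loss then diverges, a contradiction.

So $\hat B$ is bounded. By (★), its pairs of laws have limit points, all in $\mathcal L$. Lower semicontinuity gives $\mu\rho\le\liminf\hat P_{\hat B}\rho\le\mathcal E^*$ along each convergent subsequence. Hence the infimum is attained, every limit point attains it, and $\hat{\mathcal E}\to\mathcal E^*$.

For the dual formula, fix $P$ and $\Gamma$. Let $\psi(a)$ be the least value of $\mathbb E_\nu\rho(Y,U+W)$ over laws $\nu$ with marginal $P$ and relative entropy at most $a$. On $[0,\infty)$, $\psi$ is finite, convex and nonincreasing. It is lower semicontinuous because sublevel sets of relative entropy are compact. The Gibbs variational principle, applied conditionally on $(Y,U)$, gives
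$$\inf_{a\ge0}\{\psi(a)+ta\}=-t\,\mathbb E_P\log\mathbb E_G\,e^{-\rho(Y,U+\Gamma^{1/2}G)/t},\qquad t>0.$$
Legendre duality at $a=\alpha(1-\tau)$ finishes the proof. $\square$

### 5.4 Proofs of Theorem 4 and Corollary 1

**Lemma 6.** *Let $V$ be real with $\mathbb EV^2=v<\infty$. Suppose that the law of $(V,W)$ has relative entropy at most $a<\infty$ with respect to $\operatorname{law}(V)\otimes\mathcal N(0,\Gamma)$. Then*
$$\mathbb E(V-W)^2\ge ve^{-2a},$$
*and equality forces $\Gamma=v(1-e^{-2a})$. For this $\Gamma$, equality is attained by $W=xV+\sqrt{vx(1-x)}\,G$, where $x=1-e^{-2a}$ and $G$ is an independent standard normal variable.*

It suffices to argue along subsequences. We may assume (A4), that $\mathcal E_n$ or $\lambda_n$ converges, and that (★) holds. Each $(\tau,P)\in\mathcal S$ comes from a sequence of vectors with supports $S_n$ satisfying $a(S_n)\ge a-o(1)$, where $a=\alpha(1-\tau)$.

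**Proof of (i).** Put $v=\mathbb E_P(Y-U)^2$. By Theorem 3, Lemma 6 and the data processing inequality, $\mathcal E^*=\min_{\mathcal S}ve^{-2a}$. Since $\sigma^2(S_n)\le v+o(1)$,
$$\mathcal E_n\le\sigma^2(S_n)e^{-2a(S_n)}\le ve^{-2a}+o(1).\tag{5.12}$$
Conversely, the population least squares coefficients on the sets attaining $\mathcal E_n$ are bounded, so they have a limit point in $\mathcal S$. Thus $\mathcal E_n\to\mathcal E^*$.

By Theorem 3, every limit point of $(P_{\hat b},\hat P_{\hat b})$ is a minimizer. For such a point, (5.12) is an asymptotic equality. So $S_n$ asymptotically attains $\mathcal E_n$, and $\sigma^2(S_n)\to v$. By Lemma 6 and uniform integrability, the limiting test error is $v+\Gamma=2v-\mathcal E^*$.

**Proof of (ii).** Let $\lambda^*=\lim\lambda_n$, so that $\lambda^*\ge1-e^{-2\alpha}>0$. For a law $\mu$ of $(y,w)$, put
$$\Lambda(\mu)=\operatorname{Var}\{\mathbb E(w\mid y)\}/\operatorname{Var}(w),$$
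with value zero if $w$ is constant. This is the largest squared correlation of $w$ with a function of $y$. Therefore
$$1-\Lambda(\mu)=\min_{T,c_0,c}\mathbb E_\mu\{T(y)-c_0-cw\}^2,\tag{5.13}$$
where $T(y)$ has mean zero and variance one.

For the lower bound, take a set attaining $\lambda_n$, its optimal score $T$, and the best linear predictor of $T(Y)$ on that set. The score and the coefficients are bounded. A limit point gives $(\tau,P)\in\mathcal S$ and $T$ with $\mathbb E_P\{T(Y)-U\}^2e^{-2a}=1-\lambda^*$. Lemma 6 produces a training law with $\Lambda(\mu)\ge\lambda^*$. Theorem 2(ii) then gives $\hat\lambda\ge\lambda^*-o_P(1)$. We may assume that this error vanishes almost surely.

Now rescale $\hat b$ to have norm one, and take a limit point $(\mu_0,\mu)$. The slice means converge because the second moments are bounded. The variance is lower semicontinuous, and it is positive under $\mu$ by (5.11). Thus $\limsup\hat\lambda\le\Lambda(\mu)$.

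Choose $T,c_0,c$ attaining (5.13), and put $V=T(Y)-c_0-cU$ and $v=\mathbb EV^2$. Applying Lemma 6 to $(V,cW)$ gives
$$1-\Lambda(\mu)\ge ve^{-2a}\ge\{1-\Lambda(P)\}e^{-2a}\ge1-\lambda^*.$$
The last step uses $\lambda(S_n)\ge\Lambda(P)-o(1)$. Hence $\hat\lambda\to\lambda^*$, and all three inequalities are equalities.

The third equality shows that $S_n$ asymptotically attains $\lambda_n$ and that $\lambda(S_n)\to\Lambda(P)$. The second shows that $cU$ is the best linear predictor of $T(Y)$, so $c^2\operatorname{Var}U=\Lambda(P)=1-v$. The first gives $c^2\Gamma=v(1-e^{-2a})$. Adding, $c^2(\operatorname{Var}U+\Gamma)=\lambda^*$. The limiting test eigenvalue is therefore
$$\Lambda(\mu_0)=\frac{\Lambda(P)\operatorname{Var}U}{\operatorname{Var}U+\Gamma}=\frac{\Lambda(P)^2}{\lambda^*}.\qquad\square$$

**Proof of Corollary 1.** Here $\lambda(S)=\lambda x$, where $x=|S\cap\operatorname{supp}(\beta)|/s$. Indices outside $\operatorname{supp}(\beta)$ only reduce $a(S)$. The limiting problem is thus to minimize
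$$\log(1-\lambda x)-2\alpha(1-\varsigma x),\qquad0\le x\le1.$$
This function is strictly concave. Its unique minimizer is $x=1$ in the first case of the corollary and $x=0$ in the second. Substitute into Theorem 4(ii), whose test eigenvalue equals $\lambda(\hat b^\top\beta)^2/\|\hat b\|^2$. $\square$

### 5.5 Proofs of auxiliary lemmas

**Proof of Lemma 1.** Put $E_b=\exp(b^\top X-b^\top\Sigma b/2)$. For symmetric $A$ with $\|A\|\le1$,
$$u^\top\nabla\Phi_g(b)=\mathbb E[gE_b\,u^\top(X-\Sigma b)],\qquad\langle A,\nabla^2\Phi_g(b)\rangle=\mathbb E[gE_bQ_A(b)],$$
where
$$Q_A(b)=\{X^\top AX-\operatorname{tr}(A\Sigma)\}-2b^\top\Sigma AX+b^\top\Sigma A\Sigma b.$$
By (5.1) and (5.2), $E_b$, $Q_A(b)$ and their first two derivatives in unit directions are bounded in $L^2$. Apply the product rule and the Cauchy–Schwarz inequality, then take suprema over $u$ and $A$. $\square$

**Proof of Lemma 2.** Write $\Phi=\Phi_g$, and fix $\eta,\delta\in(0,1)$. Given $b$, form a random vector $\tilde b$ as follows. Keep each entry with $|b_j|>\delta$. Independently replace each other entry by $b_j/\eta$ with probability $\eta$, and by zero otherwise.

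The vector $\xi=\tilde b-b$ has independent centered entries, with $\|\xi\|\le r/\eta$ and $\|\xi\|_\infty\le\delta/\eta$. Let $\xi^j$ be $\xi$ with entry $j$ set to zero. We use Lemma 1 on the ball of radius $2r/\eta$. The constants $C_\eta$ below do not depend on $\delta$.

For a unit vector $u$, put $\psi=u^\top\nabla\Phi$. Independence and Taylor's formula give, for $0\le t\le1$,
$$\begin{aligned}\Big|\frac d{dt}\mathbb E\psi(b+t\xi)\Big|&=\Big|\sum_j\mathbb E\,\xi_j\{\partial_j\psi(b+t\xi)-\partial_j\psi(b+t\xi^j)\}\Big|\\&\le\mathbb E\sum_j\xi_j^2|\partial_j^2\psi(b+t\xi)|+C_\eta\mathbb E\sum_j|\xi_j|^3\le C_\eta\delta.\end{aligned}$$
In the last step, the first sum is at most $\|\xi\|_\infty\|\xi\|\,\|\nabla^2\psi(b+t\xi)\|$. Hence $\|\mathbb E\nabla\Phi(\tilde b)-\nabla\Phi(b)\|\le C_\eta\delta$.

By the Efron–Stein inequality, with $e_j$ the $j$th basis vector,
$$\begin{aligned}\mathbb E\|\nabla\Phi(\tilde b)-\mathbb E\nabla\Phi(\tilde b)\|^2&\le\sum_j\mathbb E\|\nabla\Phi(b+\xi)-\nabla\Phi(b+\xi^j)\|^2\\&\le\sum_j\mathbb E\{2\xi_j^2\|\nabla^2\Phi(\tilde b)e_j\|^2+C_\eta\xi_j^4\}\le C_\eta\delta^2.\end{aligned}$$
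Choose $\delta$ so that $\|\nabla\Phi(\tilde b)-\nabla\Phi(b)\|\le\varepsilon/2$ with probability at least $3/4$. For large $l$, $\mathbb E\|\tilde b\|_0\le\eta l+r^2/\delta^2\le2\eta l$. So $\|\tilde b\|_0\le4\eta l$ with probability at least $1/2$, and some realization has both properties.

By (5.4), the $4\eta l$-sparse vectors of norm at most $2r/\eta$ have a net of any fixed mesh with size $\exp\{4\eta lL+O(l)\}$. The gradient is Lipschitz on this ball, so its values on a fine enough net form an $\varepsilon$-cover. Since $\eta$ is arbitrary, the smallest cover has size $e^{o(n)}$. $\square$

**Proof of Lemma 3.** Matrices with $P_Be^f=\infty$ may be omitted. By independence of the observations,
$$\mathbb E\sum_B\exp\{n(\hat P_Bf-\log P_Be^f)-c(B)\}=\sum_Be^{-c(B)}\le e^{o(n)}.$$
Markov's inequality gives the claim. $\square$

**Proof of Lemma 4.** Put $t=\sqrt{2(1-\eta)L}$. By (A2) and (5.1), each coordinate $X^{(j)}$ satisfies $\log\mathbb Ee^{xX^{(j)}}=x^2/2+O(|x|^3)$ for $|x|\le1$. Since $t\|v\|_\infty\to0$, for every real $\theta$,
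$$t^{-2}\log\mathbb E\exp\{\theta t(\mathbb X^\top v)_j\}\to\theta^2/2,$$
uniformly in $j$ and admissible $v$. Apply the Gärtner–Ellis lower bound (Dembo and Zeitouni, 1998) along arbitrary sequences of $(j,v)$. It gives, uniformly,
$$\mathbb P\{(\mathbb X^\top v)_j\ge t+1\}\ge e^{-(1-\eta+o(1))L}.$$

Let $F_v(\mathbb X)=\|(\mathbb X^\top v-t\mathbf 1)_+\|$, which is convex and 1-Lipschitz in $\mathbb X$. The last display gives $\mathbb EF_v^2\ge le^{(\eta-o(1))L}$, and (A3) gives $\operatorname{Var}F_v\le2\kappa$. So for large $n$, $\mathbb EF_v\ge D:=\sqrt l\,e^{\eta L/4}$, and
$$\mathbb P(F_v\le D/2)\le2e^{-D^2/(4\kappa)}.$$

On the event (5.3), $F_v$ is $C\sqrt p$-Lipschitz in $v$. The admissible vectors have an internal net of mesh $D/(4C\sqrt p)$ and size $e^{O(nL)}$. Since $nL\asymp lL^2=o(D^2)$, with probability tending to one $F_v\ge D/4$ for all admissible $v$.

If at most $M$ entries of $\mathbb X^\top v$ exceeded $t$, then (5.3) with $k=M$ would give $F_v=O(\sqrt l\,L)=o(D)$. This is a contradiction. $\square$

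**Proof of Lemma 5.** If $\Gamma=0$, take $K=0$. Otherwise write $\Gamma=D^\top D$, with $D$ of full row rank. Since $W$ lies in the range of $D^\top$, a linear change of variables reduces the problem to a standard Gaussian reference law $\gamma$.

Let $h=d\nu/d(P\otimes\gamma)$, so that $\int h(\omega,\cdot)\,d\gamma=1$ almost surely. Finite relative entropy implies that $W$ has a finite second moment. For $c>1$, put
$$h_c=(1-c^{-1})\Big\{h\wedge c+1-\int(h\wedge c)\,d\gamma\Big\}+c^{-1}.$$
This has the same normalization, satisfies $1/c\le h_c\le(h\wedge c)+1$, and tends to $h$. By dominated convergence, the laws, relative entropies and second moments converge.

Next, $h_c$ is a limit in measure of smooth functions with values in $[1/c,c+1]$ and bounded derivatives of all orders. Divide each by its $\gamma$-integral, which tends to one in $P$-measure. Bounded convergence applies to the same three quantities. We may therefore assume that $h$ is smooth, bounded above and away from zero, and has bounded derivatives.

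Define
$$\Psi(t,\omega,w)=\int h(\omega,w+\sqrt{1-t}\,x)\,\gamma(dx),\qquad u=\nabla_w\log\Psi .$$
The drift $u$ is bounded and continuous, and it is Lipschitz in $(t,w)$ uniformly in $\omega$. Let $Z_t$ be a Brownian motion independent of $\omega$, and solve
$$dW_t=u(t,\omega,W_t)\,dt+dZ_t,\qquad W_0=0.$$
The function $\Psi$ solves the backward heat equation, and $\Psi(0,\omega,0)=1$. Itô's formula gives
$$\log h(\omega,W_1)=\int_0^1u^\top dZ_t+\frac12\int_0^1\|u\|^2dt.$$
By Girsanov's theorem, the path has density $h(\omega,W_1)$ with respect to Wiener measure. Thus $(\omega,W_1)\sim\nu$ and $\frac12\mathbb E\int_0^1\|u\|^2dt=I$. This is Föllmer's construction.

The Euler scheme with $N$ steps is
$$W^{(i)}=W^{(i-1)}+N^{-1/2}z^{(i)},\qquad z^{(i)}=N^{-1/2}u\big(\tfrac{i-1}N,\omega,W^{(i-1)}\big)+G^{(i)},$$
with $W^{(0)}=0$ and independent standard Gaussian vectors $G^{(i)}$. Since the drift is bounded and Lipschitz, the scheme converges in $L^2$, uniformly over the grid. Its energy $(2N)^{-1}\sum_i\mathbb E\|u\|^2$ therefore tends to $I$.

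For large $N$, list the coordinates of $z^{(1)},\dots,z^{(N)}$ as $z_1,\dots,z_K$, and let the $v_k$ be the corresponding drift terms. Define $O$ by $O^\top z=N^{-1/2}D^\top\sum_iz^{(i)}$. Then $O^\top O=\Gamma$, and all the assertions hold. $\square$
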